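# Bin Packing and the Least Bias of Parallel Simulations Under a Completion Time Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Glynn and Heidelberger studied an experiment in which $P$ processors run independent replications until time $t$, and $P_1$ pre-selected processors may overrun to finish their first replication. Their estimators of smooth nonlinear functions of means have bias of order $1/(Pt)$. We show that bin packing determines how far such bias can be reduced. A polynomial functional has a distribution-free unbiased estimator exactly when it can be expressed through tuples of replications whose lengths can be packed onto the processors.

For a ratio of means, we study the least worst-case bias over models that have a given length distribution and whose outputs obey given length-dependent bounds. Let $\bar H$ be the tail of the length distribution, weighted by these bounds. If $\bar H$ is regularly varying with negative index, the least bias is $[\Theta(\bar H(t))]^{\min(P_1+1,P)}$. If $\bar H$ decays exponentially, we find the exact exponent, which does not improve when more than half of the processors are pre-selected. The lower bounds also cover adaptive schedulers that know all lengths in advance but keep each replication on one processor.

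Finally, we construct an estimator that does not use the length distribution. If a tuning constant is large enough and the output bounds stay away from zero for long replications, it attains the least bias in the regularly varying case, up to the constant in $\Theta$. Under moment and growth conditions like those of Glynn and Heidelberger, it also retains their central limit theorem.

Keywords: parallel replications, ratio estimation, minimax bias, bin packing

## 1. Introduction

Many simulation outputs are nonlinear functions of means, the standard example being the ratio that gives a steady state mean in regenerative simulation. Bias is a particular concern when such a quantity is estimated by a parallel job with a time limit. Averaging the answers of many jobs reduces the variance but leaves the bias unchanged. The time limit also favors short replications, an effect analyzed in [10] and recently revisited in [18].

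Glynn and Heidelberger [7] obtained an unbiased estimator of a mean by letting $P_1$ pre-selected processors, out of $P$, finish their first replication even after the time limit $t$. For smooth functions of means they showed, under regularity and growth conditions, that the plug-in estimator has bias of order $1/(Pt)$. They left bias reduction on multiple processors for future work. How small can the bias be made? Does it matter how many processors are pre-selected? Would a better schedule help?

On one processor, Meketon and Heidelberger [13] reduced the bias of the regenerative ratio to order $t^{-2}$ by finishing the cycle in progress. A budget-constrained jackknife is developed in [8], and low-bias estimators are compared in [1]. Randomly truncated Taylor series remove the bias entirely [2, 4, 14], but need an unbounded number of completed replications and so do not respect the constraint. Completion times of unbiased methods are studied in [19]. We know of no earlier determination of the least bias in the experiment of [7].

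Say that a list of replication lengths *fits* if it can be distributed over the processors so that all of it is completed. For a ratio of means, let $\beta$ be the least worst-case bias over the class of models in Equation 4.1 below. That class is described by a weighted length distribution $H$ and by a number $\rho<1$, which bounds the relative variation of the denominator given the length. Our main results are as follows.

1. For every $H$, the least bias lies between $c\pi^C$ and $C\pi$, where $c$ and $C$ depend only on $\rho$. Here $\pi$ is the probability that a geometric number of lengths drawn from $H$ does not fit.
2. If the tail $\bar H$ is regularly varying with negative index, then $\beta=[\Theta(\bar H(t))]^{\min(P_1+1,P)}$.
3. If $\bar H(s)=e^{-\theta s+o(s)}$ with $0<\theta<\infty$, then
$$\ln(1/\beta)\sim t\,\min\{\theta(P_1+1),\ \theta(P+1)/2,\ \lambda^*P\},$$
where $\lambda^*=\sup\{\lambda\ge0:\rho\int\cosh(\lambda s)\,H(ds)<1\}$.

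The last two statements hold as $t\to\infty$, uniformly in $P$ and $P_1$. The three terms in the minimum correspond to three ways in which a list can fail to fit: too many lengths exceed $t$, the large lengths waste too much space, or the total is too large. The upper bounds use the simple schedule of [7], while the lower bounds allow the scheduler to see every length in advance.

Several ideas are borrowed. The link between unbiased estimation and polynomial degree is due to Halmos [9]. Unbiased estimation from a single cost-limited sample is treated by Pathak [17] and by Kremers and Robson [11]. Bounding bias by polynomial approximation is standard (see [16]), as is representing an adaptive algorithm by a polynomial [15]. Approximation with restricted sets of exponents is studied in [3]. We also use the truncation argument of Fuk and Nagaev [6], and the separation of large and small items familiar from packing algorithms [5].

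Section 2 fixes notation and states the results that we quote. Section 3 connects unbiased estimation with packing, and Section 4 determines the least bias of a ratio estimator. Section 5 combines small bias with the usual asymptotic variance. Section 6 contains a summary.

## 2. Notation and Review

Replication $j$ on processor $i$ yields $Z_{ij}=(X_{ij},\tau_{ij})$, where $X_{ij}$ is an output vector and $\tau_{ij}\in(0,\infty)$ is the length, or computer time. The $Z_{ij}$ are i.i.d. with law $Q$. We write $Z,Z_1,Z_2,\dots$ for generic copies and put $S_r=\tau_1+\dots+\tau_r$. Let $N_i(t)$ be the number of replications that processor $i$ completes by time $t$.

In the *standard experiment*, with $0\le P_1\le P$, one observes $Z_{ij}$ for $j\le N_i(t)$, and also $Z_{i1}$ for $i\le P_1$. An estimator is a measurable function of these data.

A *list* is a finite sequence of positive numbers, called *items*. An assignment of items to processors is *feasible* if each processor either receives a total of at most $t$, or is pre-selected and receives a single item. A list *fits* if it has a feasible assignment. Deleting or shrinking items preserves this property.

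We put $\kappa=\min(P_1+1,P)$. The positive constants $c$, $C$ and $t_0$ may change from line to line, but never depend on $P$, $P_1$ or $t$.

For a real function $L$ of a replication, let $\bar L_i(n)$ be its average over the first $n$ replications of processor $i$, with $\bar L_i(0)=0$. Suppose that $E|L|^{5+\delta}+E\tau^{4+\delta}<\infty$ for some $\delta>0$, and that $\sigma^2=E[\tau]\operatorname{Var}[L]>0$. By Equation 3.4 and Proposition 3.5 of [7], as $P,t\to\infty$,
$$t\operatorname{Var}[\bar L_1(N_1(t))]\to\sigma^2,\qquad \sqrt{t/P}\,\sum_{i=1}^P\big(\bar L_i(N_i(t))-E[\bar L_i(N_i(t))]\big)\Rightarrow\sigma N(0,1).\tag{2.1}$$
In ratio estimation, $X=(A,B)$ and the target is $g=g(Q)=E[A]/E[B]$. The plug-in estimator of [7] has the above variance constant $\sigma^2$, with $L=(A-gB)/E[B]$.

We also need a bound for U-statistics (see [12]). Let $h$ be a symmetric, square integrable function of $r$ replications. Let $U(n)$ be its average over the $r$-subsets of $Z_1,\dots,Z_n$, and put $L_h(z)=r(E[h(z,Z_2,\dots,Z_r)]-E[h])$. For $n\ge r$,
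$$\Big\|\sup_{m\ge n}\big|U(m)-E[h]-\bar L_h(m)\big|\Big\|_2\le\frac{2r}{n}\|h\|_2.\tag{2.2}$$
Indeed, the difference is a reverse martingale consisting of the Hoeffding components of order $k\ge2$. These are orthogonal, and the variance of the $k$th component of $U(n)$ is $\binom rk/\binom nk\le(r/n)^k$ times that of the $k$th component of $h$. Doob's inequality then gives Equation 2.2.

## 3. Unbiased Estimation and Bin Packing

The standard experiment makes no attempt to pack its replications well. Our first result shows that it can nevertheless estimate, without bias, everything that an optimal packing could reach.

#### Proposition 3.1

Let $h$ be a measurable real function of $r$ replications.

1. There is an estimator $W$, not depending on $Q$, such that
$$E[W]=E[h(Z_1,\dots,Z_r);\ (\tau_1,\dots,\tau_r)\text{ fits}]$$
whenever $E|h|<\infty$.
2. The functional $E[h]$ has an estimator that is unbiased for all finitely supported $Q$ if and only if, for all such $Q$, it equals $\sum_{k=0}^rE[h_k(Z_1,\dots,Z_k)]$, where each $h_k$ is a fixed function that vanishes when its lengths do not fit.

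*Proof:* For part (1), choose for each list that fits its lexicographically first feasible assignment. For $\mathbf a\in\{1,\dots,P\}^r$, let $Z^{\mathbf a}$ be the tuple whose $l$th entry is the first replication of processor $a_l$ not used in an earlier entry. Define
$$W=\sum_{\mathbf a}h(Z^{\mathbf a})\,I(\mathbf a\text{ is the chosen assignment for the lengths of }Z^{\mathbf a}).$$
All entries of $Z^{\mathbf a}$ are observed exactly when $\mathbf a$ is feasible for their lengths, so $W$ is a function of the data. Each $Z^{\mathbf a}$ has law $Q^r$, and each list that fits has exactly one chosen assignment. This proves part (1), and also sufficiency in part (2).

For necessity, take $h$ symmetric. Fix an outcome $z_*$ of length greater than $t$, and define
$$h_k(z_1,\dots,z_k)=\binom rk\int h\ d\Big[\bigotimes_{l=1}^k(\delta_{z_l}-\delta_{z_*})\otimes\delta_{z_*}^{\,r-k}\Big].$$
Expanding $(\delta_{z_*}+(Q-\delta_{z_*}))^r$ gives $E[h]=\sum_kE[h_k]$.

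Now let $z_1,\dots,z_k$ have lengths $s_1,\dots,s_k$ that do not fit. Take $Q=(1-\sum p_l)\delta_{z_*}+\sum p_l\delta_{z_l}$, distinguishing equal outcomes by labels. The coefficient of $p_1\cdots p_k$ in $E[h]$ is $k!\,h_k(z_1,\dots,z_k)$.

A processor completes exactly $z_{l_1},\dots,z_{l_n}$ by time $t$, with time $u\ge0$ left over, with probability
$$p_{l_1}\cdots p_{l_n}\Big(1-\sum_{l:\,s_l\le u}p_l\Big).$$
An outcome in which a pre-selected processor overruns has probability $p_l$ or $1-\sum p_l$. In every case, each monomial lists a feasible load for that processor. By independence, the expectation of any estimator is a polynomial each of whose monomials lists items that fit. Hence $p_1\cdots p_k$ is absent, and unbiasedness forces $h_k(z_1,\dots,z_k)=0$. $\square$

For example, $(E[X])^r$ has such an unbiased estimator exactly when $P_1\ge r$, and $\operatorname{Var}[X]$ has one exactly when $P_1\ge2$. We next describe how a list can fail to fit.

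#### Proposition 3.2

Let $0<\varepsilon<1$, and consider the following properties of a list $(s_l)$:

- (a) more than $P_1$ items exceed $t$;
- (b) the items exceeding $\varepsilon t$ total more than $(P+1)t/2$;
- (c) $\sum s_l>(1-\varepsilon)Pt$;
- (d) $\sum\min(s_l,t/2)\ge Pt/2$.

A list that does not fit satisfies (a), (b) or (c). It also satisfies (a) or (d).

*Proof:* Suppose (a) fails. Call a group of items admissible if it is a singleton or has total at most $t$. The list cannot be partitioned into $P$ or fewer admissible groups. In a partition with the fewest admissible groups, any two groups together exceed $t$. Thus all groups but at most one exceed $t/2$, which gives (d).

Next take such a minimal partition of the items exceeding $\varepsilon t$. If it has more than $P$ groups, summing over pairs of groups gives (b). Otherwise pad it with empty groups until there are $P$. Add the remaining items one at a time to groups of total at most $(1-\varepsilon)t$. This preserves admissibility, so it must get stuck, which gives (c). $\square$

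Let $H$ be a distribution on $(0,\infty)$ with tail $\bar H$, and let $0<\rho<1$. A *$(\rho,H)$-list* consists of $R$ independent items from $H$, where $R$ is independent of the items and $\Pr\{R=r\}=(1-\rho)\rho^{r-1}$ for $r\ge1$. Let $\pi(\rho,H,t)$ be the probability that this list does not fit.

#### Proposition 3.3

For a $(\rho,H)$-list, fixed $\varepsilon\in(0,1)$ and $\lambda>0$, and all $t\ge t_0$:

1. $\Pr\{\text{(a)}\}\le(C\bar H(t))^{P_1+1}$.
2. If $\int e^{\lambda s}H(ds)<\infty$, then $\Pr\{\text{(b)}\}\le Ce^{-\lambda(P+1)t/2}$.
3. If $\rho\int e^{\lambda s}H(ds)<1$, then $\Pr\{\text{(c)}\}\le Ce^{-\lambda(1-\varepsilon)Pt}$.
4. If $\bar H(s)\le G(s)$ for large $s$, where $G$ is regularly varying with index $-\alpha<0$, then $\pi(\rho,H,t)\le(CG(t))^\kappa$.

*Proof:* If $m=\int e^fdH<1/\rho$, Markov's inequality gives
$$\Pr\Big\{\sum_{l=1}^Rf(s_l)\ge v\Big\}\le e^{-v}\,\frac{(1-\rho)m}{1-\rho m}.\tag{3.1}$$
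Let $\delta>0$ be small. Part (1) is trivial if $\bar H(t)=0$. Otherwise take $f(s)=I(s>t)\ln(\delta/\bar H(t))$, for which $m\le1+\delta$. For part (2), take $f(s)=\lambda sI(s>\varepsilon t)$, for which $m\to1$ as $t\to\infty$. For part (3), take $f(s)=\lambda s$.

For part (4), put $u=t/2$, $y=\ln(\delta/G(u))$ and $f(s)=y\min(s/u,1)$. Splitting the integral below at $y^{-2}$ and $1/2$ gives
$$m-1=\int_0^1ye^{yx}\bar H(ux)\,dx\le(e^{1/y}-1)+e^{y/2}G(u/y^2)+e^yG(u/2).$$
The first two terms tend to zero because $G(s)=s^{-\alpha+o(1)}$, and the third tends to $2^\alpha\delta$. For small $\delta$, Equation 3.1 therefore gives $\Pr\{\text{(d)}\}\le C(G(u)/\delta)^P\le(CG(t))^P$. Combine this with part (1) and Proposition 3.2. $\square$

## 4. The Least Bias in Ratio Estimation

Fix a length distribution $F$, a function $w>0$ with $\int w\,dF=1$, and $0<\rho<1$. Let $\mathcal Q$ be the class of laws under which
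$$\tau\sim F,\qquad|A|\le w(\tau),\qquad(1-\rho)w(\tau)\le B\le(1+\rho)w(\tau).\tag{4.1}$$
Put $H(ds)=w(s)F(ds)$. After scaling, $w=1$ describes bounded outputs with a denominator bounded away from zero. The choice $w(s)=s/E[\tau]$ describes regenerative cycles with a bounded reward rate, in which simulated time is comparable to computer time. In that case $H$ is the length-biased version of $F$. Define
$$\beta=\inf_{\hat g}\ \sup_{Q\in\mathcal Q}|E[\hat g]-g(Q)|,$$
where the infimum is over integrable estimators from the standard experiment. These may depend on $F$, $w$ and $\rho$.

For the lower bounds we allow more. A *scheme* is shown the lengths of an infinite i.i.d. sequence of replications, together with an independent random seed. It inspects outputs one at a time, choosing each in the light of all it has seen. With probability one it must stop, and the lengths of the inspected replications must fit. Let $\beta^*$ be the corresponding infimum over schemes and their estimators.

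Schemes include the standard experiment, so $\beta^*\le\beta$. They also include schedulers that suspend or abort replications, or that wait until time $t$ to choose which $P_1$ uninterrupted first replications may overrun. An unfinished replication is assumed to reveal nothing beyond its length.

All our lower bounds use one family of laws. For measurable $x:(0,\infty)\to[-1,1]$, let $Q_x\in\mathcal Q$ be given by $A=w(\tau)$ and $B=(1-\rho\xi)w(\tau)$, where $\xi=\pm1$ and $E[\xi\mid\tau]=x(\tau)$. If $x$ vanishes near zero, and $\mathcal I$ denotes the set of inspected replications, then
$$g(Q_x)=\sum_{r\ge0}\Big(\rho\int x\,dH\Big)^r,\qquad E_x[\hat g]=E_0\Big[\hat g\prod_{l\in\mathcal I}(1+\xi_lx(\tau_l))\Big].\tag{4.2}$$
To see the second identity, condition on the lengths and the seed. The scheme is then a decision tree in the signs, and a leaf is reached with probability $\prod_{l\in\mathcal I}[(1+\xi_lx(\tau_l))/2]$. Since the inspected lengths fit, the number of indices $l\in\mathcal I$ with $x(\tau_l)\ne0$ is bounded. The product may therefore be expanded inside the expectation.

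#### Proposition 4.1

Let $f_1,\dots,f_J$ be nonnegative measurable functions that vanish near zero and satisfy $\sum f_j\le1$. Put $p_j=\int f_j\,dH$, and let $n_1,\dots,n_J$ be nonnegative integers with sum $|n|$. Suppose that no list made up of $n_j$ items from $\{f_j>0\}$, $j=1,\dots,J$, fits. Then
$$\beta^*\ge|n|!\prod_{j=1}^J\frac{(\rho p_j/2)^{n_j}}{n_j!}.$$

*Proof:* Take $x=\sum_jf_j\cos\phi_j$. By Equation 4.2, $E_x[\hat g]$ is a polynomial in the $\cos\phi_j$. No monomial has degree at least $n_j$ in $\cos\phi_j$ for every $j$, because that would require inspecting a list that does not fit. Hence the Fourier coefficient of $E_x[\hat g]$ at frequency $(n_1,\dots,n_J)$ is zero.

Every term of $g(Q_x)=\sum_r(\rho\sum_jp_j\cos\phi_j)^r$ contributes a nonnegative amount at that frequency, and the term $r=|n|$ contributes the stated bound. A Fourier coefficient of the bias cannot exceed its largest absolute value. $\square$

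Neither $P_1+1$ items exceeding $t$ nor $P+1$ items exceeding $t/2$ can fit. Consequently
$$\beta^*\ge(\rho\bar H(t)/2)^{P_1+1},\qquad\beta^*\ge(\rho\bar H(t/2)/2)^{P+1}.\tag{4.3}$$
We next show that packing governs the least bias for every length distribution.

#### Proposition 4.2

Let $\pi=\pi(\rho,H,t)$. There are constants $c$ and $C$, depending only on $\rho$, such that for all $F$, $w$, $P$, $P_1$ and $t$,
$$c\,\pi^C\le\beta^*\le\beta\le\pi/(1-\rho).$$

*Proof:* Put $Y=w(\tau)-B$ and $h_r=A_1Y_2\cdots Y_r$. Then $g=\sum_{r\ge1}E[h_r]$ and $|h_r|\le\rho^{r-1}\prod_lw(\tau_l)$. Add the estimators that Proposition 3.1 provides for $h_1,\dots,h_k$. The bias of the sum is at most $(\pi+\rho^k)/(1-\rho)$ in absolute value. Letting $k\to\infty$ gives the upper bound.

For the lower bound, generate items as $H^{-1}(V)$ with $V$ uniform on $(0,1)$. Give an item type $j\ge1$ if $1-2^{1-j}<V\le1-2^{-j}$, and put $q_j=H^{-1}(1-2^{-j})>0$. Items of type $j$ are at most $q_j$, and items of type $j+1$ are at least $q_j$.

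Call a finitely supported vector of counts $n=(n_j)$ *bad* if the list with $n_j$ copies of $q_j$ does not fit, and put
$$p(n)=|n|!\prod_j\frac{(\rho2^{-j})^{n_j}}{n_j!}\le\rho^{|n|}.$$
The type counts of a list that does not fit are bad, so $\pi\le\rho^{-1}\sum_{n\text{ bad}}p(n)$.

Choose $a\in(0,1)$ so close to 1 that $z=\rho^a/(2^a-1)<1$. Multinomial coefficients are at least one, so the multinomial theorem gives $\sum_np(n)^a\le\sum_{r\ge0}z^r$. With $p_*=\sup_{n\text{ bad}}p(n)$, it follows that
$$\pi\le\frac{p_*^{1-a}}{\rho(1-z)}.\tag{4.4}$$

Let $f_j(s)$ be the conditional probability that an item of size $s$ has type $j+1$. We may choose versions with $f_j=0$ below $q_j$ and $\sum f_j\le1$. Moreover $\int f_j\,dH=2^{-j-1}$. For every bad $n$, Proposition 4.1 gives
$$\beta^*\ge4^{-|n|}p(n)\ge p(n)^{1+\ln4/\ln(1/\rho)}.$$
Take the supremum over bad $n$ and use Equation 4.4. $\square$

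Sharper results hold when the tail is regular. We begin with heavy tails.

#### Proposition 4.3

If $\bar H$ is regularly varying with negative index, then for $t\ge t_0$ and all $P$ and $P_1$,
$$(c\bar H(t))^\kappa\le\beta^*\le\beta\le(C\bar H(t))^\kappa.$$

*Proof:* The upper bound follows from Propositions 3.3 and 4.2. If $P_1<P$, the lower bound is in Equation 4.3. If $P_1=P$, let $q$ be a median of $H$. Apply Proposition 4.1 with $f_1(s)=I(s>t)$, $n_1=P$, $f_2(s)=I(q\le s\le t)$ and $n_2=1$. The long items occupy every processor, so such a list does not fit, and $p_2\ge1/4$ for large $t$. $\square$

Thus each of the first $P-1$ pre-selected processors contributes one more power of the tail. Adding processors beyond $P_1+1$ without pre-selecting them does not change the order.

For light tails, the Taylor series used in Proposition 4.2 can give the wrong exponent. We replace it by a Chebyshev series, in which items carry random signs and may cancel. Put $\Lambda(s)=-\ln\bar H(s)\in[0,\infty]$.

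#### Proposition 4.4

Suppose that $\Lambda(s)/s\to\theta\in(0,\infty]$. Define
$$\lambda^*=\sup\Big\{\lambda\ge0:\rho\int\cosh(\lambda s)\,H(ds)<1\Big\}\in(0,\infty),$$
$$\Gamma=\min\{(P_1+1)\Lambda(t),\ (P+1)\Lambda(t/2),\ \lambda^*Pt\}.$$
Then $\ln(1/\beta)/\Gamma\to1$ and $\ln(1/\beta^*)/\Gamma\to1$ as $t\to\infty$, uniformly in $P$ and $P_1$.

*Proof:* We first bound $\beta^*$ from below. Equation 4.3 accounts for the first two terms of $\Gamma$. For the third, fix $\lambda>\lambda^*$. By Fatou's lemma there are $d>0$ and $s_0<\infty$ such that
$$\rho\int_{[d,s_0]}\cosh(\lambda d\lfloor s/d\rfloor)\,H(ds)>1.\tag{4.5}$$
Take $x(s)=\cos(\lfloor s/d\rfloor\phi)\,I(d\le s\le s_0)$, and let $t\ge s_0$. In a list that fits, the items not exceeding $t$ total at most $Pt$. By Equation 4.2, $E_x[\hat g]$ is therefore a trigonometric polynomial in $\phi$ of degree at most $Pt/d$.

Write $\rho\int x\,dH=\sum_k\nu(k)e^{ik\phi}$. Here $\nu$ is a nonnegative, symmetric, finitely supported measure on the integers, of mass less than one. Equation 4.5 says that $\sum_k\nu(k)e^{\lambda dk}>1$. Hence $\sum_k\nu^{*r}(k)e^{\lambda dk}$ grows exponentially in $r$, although it has only $O(r)$ nonzero terms. So there are $r$ and $n$ with $\nu^{*r}(n)>e^{-\lambda dn}$, and necessarily $n>0$.

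For every $k\ge1$, the Fourier coefficient of $g(Q_x)$ at frequency $kn$ is at least $\nu^{*kr}(kn)\ge e^{-\lambda dkn}$. Taking the least $k$ with $kn>Pt/d$ gives $\beta^*\ge e^{-\lambda(Pt+dn)}$, as required.

We now bound $\beta$ from above. Fix $0<\lambda<\lambda^*$ and $0<\varepsilon<1$. By dominated convergence, we can choose $d>0$ and a multiple $s_0=Jd$ such that
$$m=\int_{(0,s_0]}\cosh(\lambda(s+d))\,H(ds)+\int_{(s_0,\infty)}e^{\lambda(s+d)}H(ds)<1/\rho.$$
For $t\ge s_0$, cut $(0,t]$ into cells at the multiples of $d$, and let $(t,\infty)$ be one more cell. The *nominal size* of a cell is its right endpoint, or $t+d$ for the last cell. If the nominal sizes of a list fit, so do its true sizes. Denote the cells by $I_j$, discarding those with $p_j=H(I_j)=0$.

With $Y=w(\tau)-B$, define $u_j,x_j\in[-1,1]$ by
$$E[A;\tau\in I_j]=p_ju_j,\qquad E[Y;\tau\in I_j]=\rho p_jx_j.$$
Draw a $(\rho,H)$-list, and let $j_1$ index the cell of its first item. Attach independent fair signs to the other items, and let $K_j$ be the sum of the signs in cell $I_j$. Write $x_j=\cos\phi_j$. Given $R$, the law of $(K_j)$ is invariant under a change of sign in any coordinate, so
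$$\Big(\sum_jp_jx_j\Big)^{R-1}=E\Big[\prod_je^{iK_j\phi_j}\Bigm|R\Big]=E\Big[\prod_jT_{|K_j|}(x_j)\Bigm|R\Big],$$
where $T_k$ is the Chebyshev polynomial of degree $k$. Therefore
$$g=\frac1{1-\rho}\,E\Big[u_{j_1}\prod_jT_{|K_j|}(x_j)\Big].\tag{4.6}$$

Let $\mathcal L$ be the list of nominal sizes consisting of one item from cell $j_1$ and a further $|K_j|$ items from each cell $j$. Restrict the expectation in Equation 4.6 to the event that $\mathcal L$ fits. The result is a polynomial in the $u_j$ and $x_j$, and each of its monomials corresponds to a sublist of a list that fits.

Such a monomial is the expectation of a product, over distinct replications, of factors $AI(\tau\in I_j)/p_j$ and $YI(\tau\in I_j)/(\rho p_j)$. By Proposition 3.1 it has an unbiased estimator. Since $|T_k|\le1$ on $[-1,1]$, we obtain
$$\beta\le\Pr\{\mathcal L\text{ does not fit}\}/(1-\rho).$$

Apply Proposition 3.2 to $\mathcal L$. Property (a) implies (a) for the original list, and property (b) implies (b) for the original list with every item increased by $d$.

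For property (c), note that $|K_j|=\max(K_j,-K_j)$. Take a union bound over the at most $2^J$ choices of these signs for the cells below $s_0$, and ignore cancellation in the other cells. For each choice, the items after the first make independent contributions $\zeta$ with $E[e^{\lambda\zeta}]\le m$. Thus (c) has probability at most
$$2^Je^{-\lambda(1-\varepsilon)Pt}\,\frac{1-\rho}{1-\rho m}\int e^{\lambda(s+d)}H(ds).$$
Together with Proposition 3.3, this gives, for every $0<\lambda_1<\theta$ and $t\ge t_0$,
$$\beta\le(C\bar H(t))^{P_1+1}+Ce^{-\lambda_1(P+1)t/2}+Ce^{-\lambda(1-\varepsilon)Pt}.$$
Take $\lambda$ close to $\lambda^*$ and $\varepsilon$ small. Take $\lambda_1$ close to $\theta$ if $\theta<\infty$, and $\lambda_1=2\lambda^*$ otherwise. Since $\Gamma\to\infty$ uniformly in $P$ and $P_1$, the result follows. $\square$

As an example, let $w=1$ and let $\tau$ be exponential with rate $\theta$. Then $\lambda^*=\theta\sqrt{1-\rho}$. If $P,t\to\infty$ and a fraction $\alpha>0$ of the processors is pre-selected, then
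$$\ln(1/\beta)\sim\theta Pt\,\min\{\alpha,\ 1/2,\ \sqrt{1-\rho}\}.$$
The term $1/2$ arises because two replications slightly longer than $t/2$ cannot share a processor. For $\rho<3/4$, the exponent grows linearly in $\alpha$ up to $\alpha=1/2$ and is constant thereafter.

## 5. Small Bias Without Variance Inflation

The estimators of Section 4 may use $F$, and we have not controlled their variances. We now construct an estimator that does not use $F$ and has the asymptotic variance of the plug-in estimator. In this section $Q$ need not belong to $\mathcal Q$.

Fix a constant $b>0$ and an integer $M\ge3$. Put $\varepsilon=1/M$ and $t'=(1-2\varepsilon)t$. From now on let
$$Y=1-B/b,\qquad h_r=\frac1{br}\sum_{l=1}^rA_l\prod_{k\ne l}Y_k.$$
As in [2, 4, 14], we have $g=\sum_{r\ge1}E[h_r]$ when $|E[Y]|<1$. The estimator is $\hat g=\hat g_1+\hat g_2$, where the first part handles the tuples that fit on one processor by time $t$.

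Let $U_{ir}(n)$ be the U-statistic with kernel $h_r$ based on the first $n$ replications of processor $i$, with $U_{ir}(n)=0$ for $n<r$. Define
$$\hat g_1=\frac1P\sum_{i=1}^P\sum_{r\ge1}U_{ir}(N_i(t)).$$
Given $N_i(t)$, the completed replications are exchangeable (compare [7, 11, 17]). Hence $E[U_{ir}(N_i(t))]=E[h_r;S_r\le t]$.

The second part uses a packing rule for $P$ bins. Each item $s$ receives a class and a nominal size:

| Size | Class | Nominal size |
|---|---|---|
| $s\le\varepsilon t$ | $0$ | $s$ |
| $(j-1)\varepsilon^2t<s\le j\varepsilon^2t$, with $M<j\le M^2$ | $j$ | $j\varepsilon^2t$ |
| $s>t$ | $\infty$ | $2t$ |

Call a class sequence $\mathbf j=(j_1,\dots,j_r)$ a *pattern* if the nominal sizes of its nonzero classes fit. For each pattern, fix a feasible assignment of these positions to bins. Arrange that the $\ell\le P_1$ items of class $\infty$ occupy bins $1,\dots,\ell$, and that no empty bin precedes a nonempty one.

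Then place the items of class 0 in order, each in the first bin whose nominal load is less than $(1-\varepsilon)t$. A list is *accepted* if its classes form a pattern and all its items are placed.

Let $\mathbf j$ be a pattern, and let $\psi$ be a bijection from bins to processors that sends bins $1,\dots,\ell$ to pre-selected processors. For $l=1,\dots,r$, find the bin of position $l$ and read the first unread replication on the corresponding processor. This bin is determined by $\mathbf j$ and the lengths already read.

Set $W(\mathbf j,\psi)=0$ if at some step there is no bin, or the replication is unfinished, or its class is not $j_l$. Otherwise let $W(\mathbf j,\psi)$ be the value of $h_rI(S_r>t)$ on the replications read. Let $\bar W(\mathbf j)$ be the average of $W(\mathbf j,\psi)$ over $\psi$, and define
$$\hat g_2=\sum_{\mathbf j}\bar W(\mathbf j).$$
For any data, only finitely many terms of $\hat g_1$ and $\hat g_2$ are nonzero.

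#### Proposition 5.1

Let $\eta>0$, and let $\omega=\omega(Z)\ge|Y|+\eta|A|$ satisfy $0<\rho'=E[\omega]<1$. Put $H'(ds)=E[\omega;\tau\in ds]/\rho'$.

1. $|E[\hat g]-g|\le\dfrac{\rho'}{b\eta(1-\rho')}\,\pi(\rho',H',t')$.
2. If $\bar H'(s)\le G(s)$ for large $s$, where $G$ is regularly varying with negative index, then $|E[\hat g]-g|\le(CG(t))^\kappa$ for $t\ge t_0$.
3. If $0<\lambda_2<\lambda_1$, $E[\omega e^{\lambda_1\tau}]<\infty$ and $E[\omega e^{\lambda_2\tau}]<1$, then for $t\ge t_0$,
$$|E[\hat g]-g|\le C\exp\big(-t'\min\{\lambda_1(P_1+1),\ \lambda_1(P+1)/2,\ \lambda_2P\}\big).$$

The constants depend on $Q$ only through $\rho'$ and $H'$.

*Proof:* A replication that is to be read, and has the required class, is always finished. Either it is the first replication of a pre-selected processor, or it ends no later than the nominal load of its bin, which is at most $t$. Thus $W(\mathbf j,\psi)$ is unchanged if we read from the full array $(Z_{ij})$.

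Each step then reads a fresh replication, at a location determined by earlier steps, so the replications read are i.i.d. with law $Q$. Since $|h_r|\le(b\eta)^{-1}\prod_l\omega(Z_l)$, all the series converge in $L^1$, and
$$E[\hat g]=\sum_{r\ge1}E[h_r;\ S_r\le t\text{ or }(\tau_1,\dots,\tau_r)\text{ is accepted}].$$
Consequently
$$|E[\hat g]-g|\le\frac{\rho'}{b\eta(1-\rho')}\Pr\{\text{a }(\rho',H')\text{-list is not accepted}\}.\tag{5.1}$$

We claim that a list is accepted if it has the following property:

$(*)$ At most $P_1$ items exceed $t$, and the list splits into at most $P$ groups, each a singleton or of total at most $t'$.

Rounding multiplies an item $s\le t$ by at most $1+\varepsilon$. Each group is therefore a singleton or has nominal total at most $(1-\varepsilon)t$. It follows that the classes form a pattern. It also follows that the nominal sizes, each capped at $(1-\varepsilon)t$, sum to at most $P(1-\varepsilon)t$. If an item of class 0 could not be placed, the items already placed would contribute at least that much by themselves, which is a contradiction.

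A list that fits with time limit $t'$ satisfies $(*)$, so part (1) follows from Equation 5.1. Part (2) then follows from Proposition 3.3.

For part (3), note that $\bar H'(t')=o(e^{-\lambda_1t'})$, and that $E[\omega e^{\lambda\tau}]<1$ for some $\lambda>\lambda_2$. Apply Propositions 3.2 and 3.3 at time $t'$, with their parameter $\varepsilon$ equal to $1-\lambda_2/\lambda$. $\square$

For the class $\mathcal Q$, one function serves for all laws:
$$\omega=\max_\pm|1-(1\pm\rho)w(\tau)/b|+\eta w(\tau).$$
By dominated convergence, the maximum has mean $1-(1-\rho)/b+o(1/b)$ as $b\to\infty$. Hence $E[\omega]<1$ for large $b$ and small $\eta$. If $\liminf_{s\to\infty}w(s)>0$, then $\bar H'=O(\bar H)$. In that case $\hat g$ attains the order in Proposition 4.3, uniformly over $\mathcal Q$.

In the exponential example of Section 4, we may take $b=1$, any $\lambda_2<\theta(1-\rho)$, and $\lambda_1$ close to $\theta$. For $\rho\le1/2$, the exponent of $\hat g$ is then asymptotically at least $1-2\varepsilon$ times the optimal one, for every $\alpha$.

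We turn to the central limit theorem. The growth conditions below correspond to those of Propositions 3.7 and 3.6 in [7]. Under the stated moment assumptions, the first holds automatically when $P_1/P$ is bounded away from zero.

#### Proposition 5.2

Suppose that $E[|A|^{5+\delta}+|B|^{5+\delta}+\tau^{4+\delta}]<\infty$ for some $\delta>0$, that $E[B]>0$ and $\sigma^2>0$, and that $b>E[B^2]/(2E[B])$. Let $P,t\to\infty$ in such a way that either

1. $P_1\ge1$ and $(Pt/P_1)\,E[1+A^2+B^2;\tau>t]\to0$, or
2. $P_1=0$ and $\sqrt{Pt}\,E[1+|A|+|B|;\tau>t]\to0$.

Then $\sqrt{Pt}\,(\hat g-g)\Rightarrow\sigma N(0,1)$ and $Pt\,E[(\hat g-g)^2]\to\sigma^2$.

*Proof:* The condition on $b$ says that $\|Y\|_2<1$. Take $\omega=|Y|+\eta|A|$, with $\eta$ so small that $\gamma=\|\omega\|_2<1$. Since $\|\omega\tau\|_2<\infty$, Minkowski's inequality gives
$$\|h_r\|_2\le C\gamma^r,\qquad\|h_rI(S_r>t/2)\|_2\le2\|h_rS_r\|_2/t\le Cr\gamma^r/t.\tag{5.2}$$

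Consider first $\hat g_1$. Put $L_r=L_{h_r}$, so that $|L_r|\le Cr\gamma^r(1+\omega)$. With $y=E[Y]$,
$$bL_r=(A-E[A])y^{r-1}+(r-1)E[A]\,y^{r-2}(Y-y),$$
where the second term is absent for $r=1$. Summing gives $\sum_rL_r=(A-gB)/E[B]=L$.

Drop the processor index. Write $N=N(t)$ and $D_r=U_r(N)-E[h_r]-\bar L_r(N)$. Let $n=\lfloor t/(4E[\tau])\rfloor$. Since $E[\tau^4]<\infty$, we have $\Pr\{S_n>t/2\}=O(t^{-2})$.

Suppose $r\le n$. Equation 2.2 gives $\|D_rI(N\ge n)\|_2\le Cr\gamma^r/t$. By exchangeability given $N$ and Jensen's inequality,
$$\|U_r(N)I(N<n)\|_2\le\|h_rI(S_n>t)\|_2.$$
If $S_n>t$, then $S_r>t/2$ or $S_n-S_r>t/2$, and the latter event is independent of $h_r$. By Equation 5.2, the right side is at most $Cr\gamma^r/t$. The same argument applies to $\bar L_r(N)$ and to the constant $E[h_r]$. Thus $\|D_r\|_2\le Cr\gamma^r/t$.

For $r>n$, exchangeability and Jensen's inequality give $\|D_r\|_2\le Cr\gamma^r\le Cr^2\gamma^r/t$. Summing over $r$ and using the independence of the processors, we obtain
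$$\operatorname{Var}\Big[\hat g_1-\frac1P\sum_{i=1}^P\bar L_i(N_i(t))\Big]=O\Big(\frac1{Pt^2}\Big).\tag{5.3}$$

Consider next $\hat g_2$. The nonempty bins always form an initial segment, so $W(\mathbf j,\psi)$ depends only on the processors assigned to the first $\min(r,P)$ bins. For a uniformly chosen $\psi$, a given processor is among these with probability at most $r/P+\ell/P_1$, the second term being absent when $\ell=0$. Terms that use disjoint sets of processors are independent. Therefore
$$\operatorname{Var}[\bar W(\mathbf j)]\le E[W(\mathbf j,\psi)^2]\times\begin{cases}r^2/P,&\ell=0,\\ 2r^2/P_1,&\ell\ge1.\end{cases}$$

Put $v_j=\|\omega I(\tau\text{ has class }j)\|_2$, so that $\|W(\mathbf j,\psi)\|_2\le C\prod_lv_{j_l}$. We have $v_0\le\gamma$. Also $v=\sum_{j\ne0}v_j=O(1/t)$, because $\|\omega\tau\|_2<\infty$ and the number of classes is fixed. Among patterns of length $r$, the norms $\|W(\mathbf j,\psi)\|_2$ sum to at most

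- $Cr\gamma^r/t$ for the all-zero pattern, by Equation 5.2;
- $Crv(\gamma+v)^{r-1}$ over the other patterns with $\ell=0$;
- $Crv_\infty(\gamma+v)^{r-1}$ over the patterns with $\ell\ge1$.

For large $t$, $\gamma+v$ is bounded away from one. Adding standard deviations gives
$$\operatorname{Var}[\hat g_2]=O\Big(\frac1{Pt^2}+\frac{v_\infty^2}{P_1}\Big)=o\Big(\frac1{Pt}\Big),\tag{5.4}$$
where the term in $v_\infty$ is absent if $P_1=0$.

It remains to bound the bias. A list that violates $(*)$ either satisfies (a), or has more than $P$ items and a total exceeding $t'$. Since $H'$ has a finite mean, Equation 5.1, Proposition 3.3 and Markov's inequality give
$$|E[\hat g]-g|\le(C\bar H'(t))^{P_1+1}+CP(\rho')^P/t.$$
The second term is $o((Pt)^{-1/2})$. Under condition (2), so is the first. Under condition (1), we have $Pt\bar H'(t)/P_1\to0$, while $P_1(C\bar H'(t))^{P_1}\le1$ for large $t$. The first term is then $o(1/(Pt))$. Both conclusions now follow from Equations 2.1, 5.3 and 5.4. $\square$

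## 6. Summary

Under a completion time constraint, the polynomial functionals that can be estimated without bias are those built from replications that can be packed onto the processors. For ratios in the class of Equation 4.1, this yields the least worst-case bias. We obtained it up to a constant power for every length distribution, up to a factor $C^\kappa$ for regularly varying tails of negative index, and with the exact exponent for exponential or lighter tails. At these levels of precision, adaptive scheduling and advance knowledge of the lengths give no improvement on the schedule of [7].

The results also show what pre-selection contributes. One pre-selected processor suffices to estimate a mean without bias. For a ratio with regularly varying tails, each of the first $P-1$ adds a power of $\bar H(t)$. With exponential tails, the gain in the exponent ends by the time half of the processors are pre-selected. Under the assumptions of Proposition 5.2, if $E[(1+|A|+|B|)\tau^k]<\infty$ for some $k>0$, one can have bias at most $(Ct^{-k})^{\min(P_1+1,P)}$ with no increase in asymptotic variance.

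Some questions remain. We have not shown that the exponent $\lambda^*Pt$ can be attained together with the usual asymptotic variance, and we have not bounded the cost of evaluating the estimators. The lower bounds use denominators that are not determined by the replication length. They also do not cover moving a replication between processors, or overrunning to finish a replication other than a processor's first.
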